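# Sparse PCA on matrices with a given spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse PCA is NP-hard, but Del Pia proved that it can be solved in polynomial time when the covariance matrix has fixed rank. We determine how far any assumption on the eigenvalues can improve this result. For every rational spectrum, we give an algorithm and a reduction from satisfiability whose exponents agree up to an absolute constant factor. Only the multiplicities of the largest and smallest eigenvalues matter. Under the Exponential Time Hypothesis, the optimal exponent for $d$ components in rank $r>d$ is therefore $\Theta(d(r-d))$, whatever the nonzero eigenvalues are. Polynomial time extends to a multiple of the identity plus or minus a positive semidefinite matrix of bounded rank, and essentially no further. Already for the identity plus an indefinite matrix of rank two, the problem is NP-hard and needs exponential time.

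*Key words:* principal component analysis; sparsity; prescribed spectrum; Exponential Time Hypothesis; tight lower bound

## 1 Introduction

Principal component analysis summarizes a dataset with $n$ features by $d$ orthogonal directions that carry as much variance as possible. In its sparse version, these directions may involve only $s$ features in total. Formally, the input is a rational positive semidefinite $n\times n$ matrix $K$ and integers $1\le d\le s<n$, and the problem is

$$\max\{\operatorname{trace}(X^\top KX)\ :\ X\in\mathbb R^{n\times d},\ X^\top X=I,\ X\text{ has at most }s\text{ nonzero rows}\}.\tag{SPCA}$$

Let $K[S]$ be the principal submatrix indexed by $S\subseteq[n]:=\{1,\dots,n\}$, and let $f_d$ denote the sum of the $d$ largest eigenvalues. The optimal value of SPCA is the maximum of $f_d(K[S])$ over $|S|=s$. A maximizer is an *optimal support*, and to *solve* SPCA is to find one. Running times are in the bit model, and $L$ is the length of the input.

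SPCA is NP-hard even for $d=1$ [4, 14]. Asteris, Papailiopoulos and Karystinos [1] solve this case with $O(n^{r+1})$ operations when $K$ is a multiple of the identity plus a positive semidefinite matrix of rank $r$. Del Pia [6] handles every $d$ in rank $r$ by constructing $O(n^{\min\{d,r\}(r^2+r)})$ candidate supports. Han, Li and Li [11] place such results in a general framework and refine the enumeration. Del Pia and Zhou [7] show that fixed rank does not suffice in a different model, where the components have individual, overlapping supports.

Low rank is a property of the spectrum. So are a large eigengap, fast decay, a small condition number, and having few distinct eigenvalues. We ask how small the exponent in [6] can be made, and which other spectral properties can replace low rank. We answer both questions by determining the complexity of SPCA for each spectrum separately.

### 1.1 A given number of components

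A *spectrum* is a list $\lambda_1\ge\dots\ge\lambda_n\ge0$. We exclude the trivial case $\lambda_1=\lambda_n$. For a matrix $K$ with spectrum $\lambda$, let

$$r:=\operatorname{rank}(K-\lambda_nI),\qquad \bar r:=\operatorname{rank}(\lambda_1I-K),\qquad \rho:=\min\{r,\bar r\}.$$

These numbers depend only on $\lambda$, and $r+\bar r\ge n$. If $K$ is singular, then $r$ is its rank. We call $\rho$ the *shifted rank*.

Let $\Phi(k):=k\log_2(4n/k)$ for $0<k\le n$, with $\Phi(0):=0$ and $\Phi(k):=2n$ for $k>n$. This function is nondecreasing and satisfies $\Phi(ak)\le a\Phi(k)$ for $a\ge1$. At most $2^{\Phi(k)}$ subsets of $[n]$ have size at most $k$.

A *formula of size $m$* is a nonempty CNF formula with at most $m$ variables and at most $m$ clauses, where each clause contains one to three distinct variables and each variable occurs in at most three clauses. Satisfiability of such formulas is NP-hard. Under the Exponential Time Hypothesis (ETH), there is $\eta>0$ such that it cannot be decided in time $O(2^{\eta m})$ [12, 16].

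An instance of SPCA *encodes* a formula if it comes with rationals $\theta_0<\theta_1$ such that its optimal value is at least $\theta_1$ when the formula is satisfiable, and at most $\theta_0$ otherwise. An optimal support then decides the formula in polynomial time. Our first main result is the following.

**Theorem 1.** *For $1\le d\le\min\{\bar r,n/2\}$, let $\kappa:=\min\{d\max\{r-d,0\},\ \bar r\}$.*

*(a) SPCA can be solved in time $2^{O(\Phi(\kappa))}L^{O(1)}$.*

*(b) There are an absolute constant $c>0$ and a polynomial-time algorithm with the following property. Given any rational spectrum $\lambda$, any such $d$, and a formula of size at most $c\,\Phi(\kappa)$, it returns an instance $(K,d,s)$ that encodes the formula, where $K$ has spectrum exactly $\lambda$.*

To our knowledge, no earlier lower bound for SPCA holds for an arbitrary prescribed spectrum. For fixed rank, Theorem 1 gives the correct order of the exponent.

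**Corollary 1.** *Fix $d<r$ and positive rationals $\lambda_1\ge\dots\ge\lambda_r$. On matrices with these nonzero eigenvalues, SPCA with $d$ components can be solved in time $n^{O(d(r-d))}L^{O(1)}$. Under ETH, there are absolute constants $\gamma,k_0>0$ such that time $O(L^{\gamma d(r-d)})$ is impossible whenever $d(r-d)\ge k_0$.*

It also identifies the tractable spectra.

**Corollary 2.** *For each $n\ge2$, let $\lambda^{(n)}$ be a rational spectrum of length $n$, computable in time $n^{O(1)}$, with shifted rank $\rho_n$. Restrict SPCA to matrices with these spectra.*

1. *If $\rho_n$ is bounded, the problem can be solved in polynomial time.*
2. *If $\rho_n\to\infty$, then under ETH it cannot, even for $d=1$.*
3. *If $\rho_n=n^{\Omega(1)}$, it is NP-hard, even for $d=1$.*
4. *If $\rho_n=\Omega(n)$, then under ETH it cannot be solved in time $2^{o(n)}L^{O(1)}$, even for $d=1$.*

Statements 3 and 4 apply whenever both extreme eigenvalues are simple. One example is $\lambda_i=2^{-i}$. Another is $(2,1,\dots,1,0)$, that is, $K=I+uu^\top-vv^\top$ with $u,v$ orthonormal. Hence the semidefiniteness assumption in [1] cannot be dropped, even in rank two. The disjoint-support problem of [6] coincides with SPCA for $d=1$, so statements 2–4 apply to it as well.

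### 1.2 An arbitrary number of components

Theorem 1 of [6] allows $d$ to be part of the input. Our second main result treats this setting, where the shifted rank alone determines the complexity.

**Theorem 2.** *(a) For every $d$, SPCA can be solved in time $2^{O(\Phi(\rho^2))}L^{O(1)}$.*

*(b) There are an absolute constant $c>0$ and a polynomial-time algorithm that, given any rational spectrum $\lambda$ and a formula of size at most $c\,\Phi(\rho^2)$, returns an instance $(K,d,s)$ that encodes the formula, where $K$ has spectrum exactly $\lambda$.*

In particular, every spectrum with $\rho\ge\sqrt n$ encodes formulas of linear size. For these spectra, ETH leaves only a constant factor to gain in the exponent of exhaustive search.

### 1.3 Techniques

The algorithms use known ideas. We combine the dimensionality reduction of [6] with enumeration of sign vectors, as Fomin, Golovach, Panolan and Simonov [9] do for PCA with outliers. Our contribution lies in the reductions, which may choose only the eigenvectors.

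We start from a block-diagonal matrix with the given spectrum, on which many supports are tied, and rotate it slightly. A sparse regression problem breaks the ties at second order. A second perturbation turns this problem into the maximization of a quadratic function of the omitted features.

If many eigenvalues lie strictly between $\lambda_n$ and $\lambda_1$, this function can be made concave, and it expresses Subset Sum. If many eigenvalues equal $\lambda_n$, we obtain the squared norm of a sum of rank-one $d\times(r-d)$ matrices. To use all $d(r-d)$ dimensions, we lay out the formula in a table whose rows and columns must sum to zero. If many eigenvalues equal $\lambda_1$, we use the connection between Vandermonde matrices and Subset Sum found in [13, 17].

Grouping variables into lists of partial assignments is standard [15]. The closest lower bounds that we know concern PCA with outliers [9] and norm maximization over zonotopes [5, 8]. Their exponents are at most linear in the dimension. The anchor rows in Section 5 follow an idea of [9].

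### 1.4 Scope of the lower bounds

Like [6], we study exact optimization, and our gap $\theta_1-\theta_0$ is exponentially small. Under ETH this is unavoidable in a theorem about all spectra. Indeed, for $\lambda_i=2^{-i}$ and $d=1$, applying Theorem 1(a) to a rank-$k$ approximation gives error $O(2^{-k})$, and takes time $2^{o(n)}L^{O(1)}$ if $k=o(n)$.

We do not determine the constant factors in the exponents. We also leave open the tight bound for a prescribed $d>\min\{\bar r,n/2\}$.

## 2 Three useful lemmas

The standard matrix inequalities used below can be found in [3]. We write $\oplus$ for the block-diagonal sum and $B_S$ for the rows of $B$ indexed by $S$.

Inside a reduction, $L\ge n$ is the length of its input. We write $O_*(x)$ for a number or matrix of norm at most $2^{\pi(L)}x$, and $\Omega_*(1)$ for a number that is at least $2^{-\pi(L)}$. Here $\pi$ is a polynomial that does not depend on the input or on the support. We use two small parameters, first $\delta$ and then $\epsilon$. The factors hidden in an estimate involving a parameter do not depend on that parameter. Hence each parameter can be chosen sufficiently small with polynomially many bits.

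Our reductions first build a real matrix from rational data of polynomial size. They use a bounded number of nested operations: matrix sums and products, divisions by numbers that are $\Omega_*(1)$, exponentials of matrices of norm at most one, and positive semidefinite square roots. Such a matrix can be computed to $b$ bits in time polynomial in $L$ and $b$. For square roots, this follows from the diagonalization below and the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$.

**Lemma 1.** *Let $\tilde K$ be such a symmetric matrix, with a given rational spectrum $\lambda$, and let $\gamma=\Omega_*(1)$. In polynomial time we can find a rational symmetric $K$ with spectrum $\lambda$ and $\|K-\tilde K\|_F\le\gamma$.*

*Proof.* Take a rational symmetric $B$ with $\|B-\tilde K\|_F\le\gamma/4$. We run Jacobi's method [10] with rational rotations. Let $\omega$ be the Frobenius norm of the off-diagonal part of the current matrix. While $\omega>\gamma/4$, choose an off-diagonal entry of largest absolute value. This value is at least $\omega/n$.

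A plane rotation annihilates that entry. A rational plane rotation close enough to it reduces the entry by at least half, and thus decreases $\omega^2$ by at least $\omega^2/n^2$. The accuracy needed depends only on $\gamma$, $n$ and $\|B\|_F$.

After polynomially many steps and a permutation, we have a rational orthogonal $U$ of polynomial size and a diagonal $D$ with nonincreasing entries such that $\|\tilde K-UDU^\top\|_F\le\gamma/2$. The Hoffman–Wielandt inequality gives $\|D-\operatorname{diag}(\lambda)\|_F\le\gamma/2$. Take $K:=U\operatorname{diag}(\lambda)U^\top$. ∎

This rounding changes each $f_d(K[S])$ by at most $n\gamma$. It therefore suffices to encode a formula with a real matrix and a gap $\theta_1-\theta_0=\Omega_*(1)$.

Next we record a standard second-order expansion. Let $P,Q$ be symmetric, with $P$ of order $d$, and let $P,Q,A$ be $O_*(1)$. Define the orthogonal matrix

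$$U_A:=\exp\left(\epsilon\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}\right).$$

With $B:=AP-QA$, expanding the exponential gives

$$U_A(P\oplus Q)U_A^\top=\begin{pmatrix}P-\frac{\epsilon^2}2(A^\top B+B^\top A)&\epsilon B^\top\\ \epsilon B&Q+\frac{\epsilon^2}2(AB^\top+BA^\top)\end{pmatrix}+O_*(\epsilon^3).\tag{1}$$

**Lemma 2.** *Let $P,Q,B$ be $O_*(1)$, with $\lambda_{\min}(P)-\lambda_{\max}(Q)=\Omega_*(1)$, and let $Z$ solve $ZP-QZ=B$. Then*

$$f_d\begin{pmatrix}P&\epsilon B^\top\\ \epsilon B&Q\end{pmatrix}=\operatorname{trace}P+\epsilon^2\operatorname{trace}(Z^\top B)+O_*(\epsilon^3).$$

*Moreover, changing $P,Q,B$ by $O_*(\epsilon)$ changes $Z$ by $O_*(\epsilon)$.*

*Proof.* The map $Z\mapsto ZP-QZ$ is self-adjoint, and its eigenvalues are $\Omega_*(1)$. This gives $Z=O_*(1)$ and the last statement. By (1) with $A=Z$, the displayed matrix is orthogonally similar to

$$\left(P+\tfrac{\epsilon^2}2(Z^\top B+B^\top Z)\right)\oplus\left(Q-\tfrac{\epsilon^2}2(ZB^\top+BZ^\top)\right)+O_*(\epsilon^3).$$

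For small $\epsilon$, every eigenvalue of the first block exceeds every eigenvalue of the second. ∎

The last lemma keeps a repeated eigenvalue out of reach of small supports.

**Lemma 3.** *Let $\mu_1\le\dots\le\mu_{n'}\le\sigma$ be rationals with $\mu_{t+1}<\sigma$. Let $x_1,\dots,x_{n'}$ be distinct integers, and let $v_k:=(x_1^k,\dots,x_{n'}^k)^\top$. In polynomial time we can find a rational symmetric $M$ with eigenvalues $\mu_i$ and an orthogonal eigenbasis whose vectors for $\mu_1,\dots,\mu_{t+1}$ span the same space as $v_0,\dots,v_t$. Every principal submatrix of $M$ of order at most $t+1$ has all eigenvalues at most $\sigma-\Omega_*(1)$.*

*Proof.* Apply Gram–Schmidt without normalization to $v_0,\dots,v_{n'-1}$, obtaining $y_1,\dots,y_{n'}$. Set $M:=\sum_i\mu_iy_iy_i^\top/\|y_i\|^2$.

A vector $z$ with $z^\top(\sigma I-M)z=0$ is orthogonal to $v_0,\dots,v_t$. Vandermonde matrices are nonsingular, so $z$ is zero or has more than $t+1$ nonzero entries. Hence $\sigma I-M[S]$ is positive definite for $|S|\le t+1$. It is rational of polynomial size, so its least eigenvalue is $\Omega_*(1)$. ∎

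## 3 The zero-sum table problem

In the *zero-sum table problem*, each cell of a table has a nonempty set of integers, called its *list*. We must choose one entry from each list so that every row and every column sums to zero.

**Lemma 4.** *Given a formula of size $m$ and positive integers $p,q$, let $\beta:=\lceil m/(pq)\rceil$. In time polynomial in $pq2^\beta$ we can construct a $2p\times2q$ table, with lists of size at most $2^{27\beta}$, that has a solution if and only if the formula is satisfiable.*

*Proof.* Split the table into four $p\times q$ blocks. Place the variables in the upper left block, at most $\beta$ per cell. The clauses will go in the lower right block. If a variable in cell $(i,j)$ occurs in a clause in cell $(i',j')$, this occurrence *uses* the cells $(i,j),(i,j'),(i',j),(i',j')$.

We place the clauses one at a time. A cell of the lower right block is *full* if it holds $8\beta$ clauses. A cell of an off-diagonal block is *full* if at least $24\beta$ occurrences use it.

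At most $1/8$ of the lower right block is full. The variables in a row $i\le p$ have at most $3q\beta$ occurrences, so at most $1/8$ of that row's cells in the upper right block are full. The same holds for a column $j\le q$ and the lower left block. The next clause has at most three variables. Hence at most $7/8$ of its possible positions would use a full cell, and we choose another position. In the end, at most $27\beta$ occurrences use any cell.

Number the occurrences $e=0,1,\dots$. The list of a cell consists of numbers $\pm\sum_e b_e2^e$, where $e$ ranges over the occurrences that use the cell and $b_e\in\{0,1\}$. The sign is positive in the diagonal blocks and negative in the others. In the upper left block, we require bits of the same variable to agree. In the lower right block, we require the bits to satisfy the clauses in the cell. Elsewhere the bits are free.

In each row and column, an occurrence uses either no cell or two cells of opposite sign. By uniqueness of binary expansions, all sums vanish if and only if the four bits of every occurrence agree. Such a choice exists exactly when the formula is satisfiable. ∎

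We derive the two problems used in our reductions.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that the following can be constructed from a formula of size $m$ in time polynomial in $n$. In both cases, $1\le\nu\le n/32$.*

*(i) If $d_1,d_2\in[n]$ and $m\le c_0\Phi(d_1d_2)$: vectors $u_j\in\mathbb R^{d_1}$ and $h_j\in\mathbb R^{d_2}$ of norm at least $1/2$, for $j\in[\nu]$, and integers $w_0,\dots,w_\nu$. The maximum over $T\subseteq[\nu]$ of*

$$g(T):=\Big\|\sum_{j\in T}u_jh_j^\top\Big\|_F^2+\sum_{j\in T}w_j$$

*is $w_0$ if the formula is satisfiable, and at most $w_0-1$ otherwise.*

*(ii) If $k\ge5$ and $m\le c_0\Phi(k)$: an integer $t$ with $4\le t<k$, distinct integers $x_1,\dots,x_\nu$, and a target $x_0$. The formula is satisfiable if and only if some subset of $x_1,\dots,x_\nu$ sums to $x_0$, and every such subset has exactly $t$ elements.*

*Proof.* Let $n_0:=\lfloor2^{-70}n\rfloor$. For small $c_0$, the inequality $m\ge1$ forces $n_0\ge1$. In (i), set

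$$k:=d_1d_2,\qquad p:=\min\{\lceil d_1/2\rceil,n_0\},\qquad q:=\min\{\lceil d_2/2\rceil,\lfloor n_0/p\rfloor\}.$$

In (ii), set $p:=1$ and $q:=\min\{\lfloor(k-1)/4\rfloor,n_0\}$. In both cases, $\min\{k,n_0\}/8\le pq\le n_0$. For small $c_0$ we thus have $m\le\Phi(pq)/54$. The lists of Lemma 4 then have total size at most

$$2^{29}pq\,2^{27m/(pq)}\le2^{30}\sqrt{pq\,n}\le n/32.$$

(i) Create an item for each pair of consecutive entries $a<a'$ in the list of a cell $(i,j)$. Let $Z_0$ be the table of the least entries of the lists. For a set $T$ of items, let

$$Z(T):=Z_0+\sum_T(a'-a)e_ie_j^\top,\qquad \psi(T):=\|Z_0\|_F^2+\sum_T(a'^2-a^2).$$

Within a cell, the last sum is the integral of $2x$ over the chosen intervals $[a,a']$. For a given total length, this integral is smallest exactly when their union is an interval starting at the least entry. Hence $\psi(T)\ge\|Z(T)\|_F^2$, with equality if and only if $T$ takes an initial segment of the items of each cell. Such sets $T$ correspond to the choices of one entry per list.

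Let $\Pi,\Pi'$ be the orthogonal projections onto the zero-sum hyperplanes of $\mathbb R^{2p}$ and $\mathbb R^{2q}$. Then $\|\Pi Z\Pi'\|_F\le\|Z\|_F$, with equality if and only if all rows and columns of $Z$ sum to zero. Consider

$$4pq\left(\|\Pi Z(T)\Pi'\|_F^2-\psi(T)\right).$$

This number is nonpositive, and it is an integer because $\|\Pi Z\Pi'\|_F^2=\langle Z,\Pi Z\Pi'\rangle$. It vanishes for some $T$ if and only if the table has a solution.

Expanding the square writes it as $g(T)-w_0$, where the two vectors of an item are $\Pi e_i$ and $\sqrt{4pq}\,(a'-a)\Pi'e_j$. They lie in spaces of dimensions $2p-1\le d_1$ and $2q-1\le d_2$, which we embed isometrically in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$.

(ii) Let $t:=4q$ be the number of cells. To an entry $z$ in the list of cell $(i,j)$ associate the vector $(e_{ij},ze_i,ze_j)\in\mathbb Z^{t}\times\mathbb Z^2\times\mathbb Z^{2q}$. The solutions of the table are the sets of these vectors that sum to $(\mathbf 1,0,0)$. Read all vectors, including the target, as integers in a base larger than twice the sum of their $\ell_1$-norms. ∎

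## 4 Proof of Theorem 1

### 4.1 The algorithm

We describe the algorithm for every $d$. The numbers $r,\bar r$ are computed from the characteristic polynomial. If $d\ge r$, then $f_d(K[S])=d\lambda_n+\operatorname{trace}(K[S]-\lambda_nI)$, and the $s$ largest diagonal entries give an optimal support. So assume $d<r$. Then $d(r-d)\ge r-1$, and so $\kappa\ge\max\{1,\rho-1\}$.

**Claim 1.** *If $\sigma$ is rational and $K-\sigma I$ has rank $k$, two supports can be compared exactly in time $2^{O(k)}L^{O(1)}$.*

*Proof of claim.* Scale $K-\sigma I$ to be integral. Each value $f_d(K[S])-d\sigma$ is a sum of some of at most $k$ nonzero eigenvalues of an integer matrix. The difference of two values is thus an algebraic integer with at most $4^k$ conjugates, each of absolute value at most $2^{L^{O(1)}}$. If the difference is nonzero, the product of its conjugates is a nonzero integer. It therefore suffices to compute the eigenvalues to $4^kL^{O(1)}$ bits. ⋄

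With $\sigma=0$, exhaustive search takes time $2^{O(n)}L^{O(1)}$. This is enough if $\rho\ge n/2$. Otherwise, an extreme eigenvalue $\sigma$ has multiplicity greater than $n/2$. It is rational, since its conjugates have the same multiplicity. Write $K=\sigma I\pm BB^\top$ with $B=RW^{1/2}$, where $R\in\mathbb Q^{n\times\rho}$ and $W$ is rational, diagonal and positive definite. Let $b_j$ be the rows of $B$.

We can write $f_d(K[S])-d\sigma=\max_Y\sum_{j\in S}\phi_j(Y)$, where $Y$ has $\rho$ rows and orthonormal columns, as follows.

- For the plus sign, take $\phi_j(Y)=\|b_jY\|^2$ with $d$ columns, or $\phi_j(Y)=\|b_j\|^2-\|b_jY\|^2$ with $r-d$ columns. We choose the form with fewer columns.
- For the minus sign, take $\phi_j(Y)=-\|b_jY\|^2$ with $\rho-s+d$ columns. If $s\ge d+\rho$, every support is optimal.

The number $k$ of entries of $Y$ is at most $\rho^2$. For the plus sign it is also at most $2d(r-d)$. Each $\phi_j$ is a rational quadratic polynomial in the entries of $W^{1/2}Y$.

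At an optimal $Y$, any $s$ indices with the largest values $\phi_j(Y)$ form an optimal support. If $\tau$ is the $s$th largest value, such a set can be read off from the signs of $\phi_j(Y)-\tau$. All sign vectors of $n$ rational quadratic polynomials in $k+1$ variables can be listed in time $\sum_{i\le k+1}\binom ni2^{O(k)}L^{O(1)}$ [2, Theorem 13.22]. We extract one candidate from each sign vector that admits one, and compare the candidates by Claim 1. If $k\ge n$, we use exhaustive search instead. The total time is $2^{O(\Phi(k))}L^{O(1)}$.

For the plus sign, $\bar r>n/2$, so $\Phi(k)=O(\Phi(\kappa))$. For the minus sign, $\kappa=\bar r$. If moreover $d\le\bar r$, only the case $s<2\bar r$ is nontrivial, and we can simply list all supports. This proves part (a).

### 4.2 Two perturbations

We turn to part (b). If $\kappa\le4$, the formula has size $O(\log n)$. We decide it directly and return $\operatorname{diag}(\lambda)$, with $s=d$ and suitable thresholds. So assume $\kappa\ge5$.

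Shifting the spectrum changes the objective by a constant, so we assume $\lambda_n=0$. Since $d<r$, we have $\lambda_d>0$. Let $N:=n-d$ and $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

Call a symmetric matrix *$t$-separated* if all its principal submatrices of order at most $t+1$ have all eigenvalues at most $\lambda_d-\Omega_*(1)$. Let $Q$ be symmetric with spectrum $\lambda_{d+1},\dots,\lambda_n$. Let $A=O_*(1)$ have columns $a_1,\dots,a_d\in\mathbb R^N$. For $S\subseteq[N]$, define the regression loss

$$\ell(S):=\sum_{i=1}^d\ \min_{\operatorname{supp}(z)\subseteq S}(a_i-z)^\top G_i(a_i-z),\qquad G_i:=\lambda_iI-Q\succeq0.$$

**Claim 2.** *Let $Q$ be $t$-separated, with $1\le t<N$. The matrix $K:=U_A(\Lambda\oplus Q)U_A^\top$ has spectrum $\lambda$. For $s=d+t$, the optimal value of SPCA is*

$$\operatorname{trace}\Lambda-\epsilon^2\min_{|S|=t}\ell(S)+O_*(\epsilon^3).$$

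*Proof of claim.* First consider a support consisting of the $d$ coordinates of $\Lambda$ and a set $S$ of $t$ coordinates of $Q$. Let $B:=A\Lambda-QA$, and let $Z$ solve $Z\Lambda-Q[S]Z=B_S$. By (1) and Lemma 2, the support has value

$$\operatorname{trace}\Lambda-\epsilon^2\left(\operatorname{trace}(A^\top B)-\operatorname{trace}(Z^\top B_S)\right)+O_*(\epsilon^3).$$

Column $i$ of $B$ is $G_ia_i$. Column $i$ of $Z$ is $G_i[S]^{-1}(G_ia_i)_S$, which is the minimizer in the definition of $\ell(S)$. Hence the expression in parentheses equals $\ell(S)$.

Now suppose that a support misses $k\ge1$ coordinates of $\Lambda$. It contains a set $S$ of $t+k$ coordinates of $Q$. By interlacing with a submatrix of order $t+1$, the $k$th largest eigenvalue of $Q[S]$ is at most $\lambda_d-\Omega_*(1)$. So at most $(d-k)+(k-1)$ eigenvalues of the corresponding submatrix of $\Lambda\oplus Q$ exceed this bound. Its $i$th eigenvalue is also at most $\lambda_i$ for every $i$. The support thus has value at most $\operatorname{trace}\Lambda-\Omega_*(1)+O_*(\epsilon)$, and is not optimal. ⋄

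The next claim turns $\ell$ into a quadratic function. Its data $D,M,H,u_j,w_j$ are $O_*(1)$ and independent of $\delta$.

**Claim 3.** *Let $D$ be a diagonal matrix indexed by $J\subseteq[N]$, let $t:=|J|-\nu\ge1$, and let $D\oplus M$ be $t$-separated. Suppose that*

$$Q=D\oplus M+O_*(\delta),\qquad Q[J]=D+\delta^2H.$$

*For $j\in J$, let $u_j\in\mathbb R^d$ satisfy $u_j^\top(\Lambda-D_{jj}I)u_j=1$, and let row $j$ of $A$ be $\sqrt{1-\delta^2w_j}\,u_j^\top$. Let the other rows be zero. Then $Q$ is $t$-separated and*

$$\min_{|S|=t}\ell(S)=\nu-\delta^2\max_{T\subseteq J,\ |T|=\nu}\Big(\sum_{j,k\in T}H_{jk}\,u_j^\top u_k+\sum_{j\in T}w_j\Big)+O_*(\delta^4).\tag{2}$$

*Proof of claim.* Separation is preserved for small $\delta$. Given $S$, let $T:=J\setminus S$. Then $|T|\ge\nu$, with equality exactly when $S\subseteq J$. The vector $a_i-z$ is fixed on $T$, free on $S$, and zero elsewhere. Writing $G_i[T,S]$ for the block with rows $T$ and columns $S$, we obtain

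$$\ell(S)=\sum_i(a_i)_T^\top\left(G_i[T]-G_i[T,S]\,G_i[S]^{-1}G_i[S,T]\right)(a_i)_T.$$

Here $G_i[S]^{-1}=O_*(1)$ and $G_i[T,S]=O_*(\delta)$. The normalization of the $u_j$ gives $\ell(S)=|T|+O_*(\delta^2)$, so every minimizer has $S\subseteq J$. For such $S$ we have $G_i[T,S]=O_*(\delta^2)$. Substituting $G_i[T]=\lambda_iI-D[T]-\delta^2H[T]$ gives (2). ⋄

### 4.3 The four cases

By Claim 2 and Lemma 1, it suffices to make $\min\ell$ distinguish satisfiable from unsatisfiable formulas, with known rational thresholds and a gap $\Omega_*(1)$.

Each of $\lambda_{d+1},\dots,\lambda_n$ equals $0$, lies strictly between $0$ and $\lambda_d$, or equals $\lambda_d$. One of these three classes has at least $N/3$ members. Note that $N/3\ge n/6\ge3\nu+1$ for the numbers $\nu$ in Proposition 1.

**Case 1: at least $N/3$ of these eigenvalues equal $0$.** Apply Proposition 1(i) with $d_1=d$ and $d_2=r-d$. Rescale $u_j$ and $h_j$ inversely so that $u_j^\top\Lambda u_j=1$. Add $\nu$ items with $u_j=u_1$, $h_j=0$ and $w_j=0$. The maximum of $g$ is unchanged, and is now attained by a set of size $\nu$.

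Let $J:=[2\nu]$, $t:=\nu$ and $D:=0$. Obtain $M$ from Lemma 3 with $\sigma=\lambda_d$, nodes $1,2,\dots$, and the remaining $N-2\nu$ eigenvalues. At least $t+1$ of them are zero, so $D\oplus M$ is $t$-separated.

The matrix $M$ has rank $r-d$. Embed the $h_j$ isometrically in its range, and let $W$ have rows $h_j^\top$. For small $\delta$ we can define

$$F:=\begin{pmatrix}\delta W\\(M-\delta^2W^\top W)^{1/2}\end{pmatrix},\qquad Q:=FF^\top.$$

Since $F^\top F=M$, the matrix $Q$ has the required spectrum. Claim 3 applies with $H=WW^\top$, and the function maximized in (2) is $g$. We obtain a gap of at least $\delta^2/2$.

In the remaining cases, we use Proposition 1(ii) with $k=\kappa$.

**Case 2: at least $N/3$ of these eigenvalues lie strictly between $0$ and $\lambda_d$.** Let $J:=[2\nu]$ and put $2\nu$ of these eigenvalues on the diagonal of $D$. Set $x_j:=0$ for $j>\nu$. For $j\in J$, define

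$$u_j:=\frac{e_1}{\sqrt{\lambda_1-D_{jj}}},\qquad y_j:=x_j\sqrt{\lambda_1-D_{jj}},\qquad w_j:=2x_0x_j.$$

Reserve the eigenvalue $\lambda_n=0$. At least $\nu+1$ of the remaining eigenvalues are smaller than $\lambda_d$, so Lemma 3 gives a $\nu$-separated matrix $M'$ with these remaining eigenvalues. Let

$$F:=\begin{pmatrix}(D-\delta^2yy^\top)^{1/2}\\ \delta y^\top\end{pmatrix},\qquad Q:=FF^\top\oplus M'.$$

Since $F^\top F=D$, the matrix $Q$ has the required spectrum. Claim 3 applies with $M=(0)\oplus M'$ and $H=-yy^\top$. The function maximized in (2) is

$$x_0^2-\Big(x_0-\sum_{j\in T}x_j\Big)^2.$$

We again obtain a gap of at least $\delta^2/2$.

**Case 3: at least $N/3$ of these eigenvalues equal $\lambda_d$, and $\lambda_1>\lambda_d$.** Let $d'$ be the number of eigenvalues greater than $\lambda_d$, so $1\le d'<d$. Use the construction of Case 2 for $d'$ components, but with $D:=\operatorname{diag}(\lambda_{d'+1},\dots,\lambda_{n-1})$, $J:=[n-d'-1]$, and no block $M'$.

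The square root exists because $y$ is supported on the first $\nu$ coordinates, where $D_{jj}=\lambda_d>0$. Separation is automatic because $\lambda_{d'}>\lambda_{d'+1}$. Claims 2 and 3 give an instance $(K,d',s)$ that encodes the formula, with $s=n-\nu-1$.

For $|S|=s$ and $d'<i\le d$, interlacing places the $i$th eigenvalue of $K[S]$ between $\lambda_{i+\nu+1}$ and $\lambda_i$. Both equal $\lambda_d$. Hence

$$f_d(K[S])=f_{d'}(K[S])+(d-d')\lambda_d,$$

and $(K,d,s)$ also encodes the formula.

**Case 4: at least $N/3$ of these eigenvalues equal $\lambda_d$, and $\lambda_1=\lambda_d$.** Let $t<\kappa\le\bar r$ be the integer from Proposition 1(ii). From $\lambda_{d+1},\dots,\lambda_n$ select all copies of $\lambda_1$ and exactly $t+1$ smaller eigenvalues. Let $n'\ge\nu$ be the number selected. Extend $x_1,\dots,x_\nu$ to $n'$ distinct integers by adding numbers larger than $\sum_{j=0}^\nu|x_j|$. This creates no new subset with sum $x_0$.

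Apply Lemma 3 to these eigenvalues and nodes, with $\sigma=\lambda_1$. Let $Q:=M\oplus D$, where the diagonal matrix $D$ holds the unselected eigenvalues. Then $Q$ is rational and $t$-separated, and

$$\ker G_1=\{(z,0)\ :\ v_k^\top z=0\text{ for }0\le k\le t\}.$$

Let $a_2=\dots=a_d=0$. Let $a_1=(a,0)$, where $a$ is a rational solution of

$$v_0^\top z=\dots=v_{t-2}^\top z=0,\qquad v_{t-1}^\top z=1,\qquad v_t^\top z=x_0.\tag{3}$$

For $|S|=t$, we have $\ell(S)=0$ if and only if (3) has a solution supported on $S\cap[n']$. The first $t$ equations force at least $t$ nonzero entries, so this requires $S\subseteq[n']$. For such $S$, these equations determine $z$ uniquely. The polynomial $\prod_{j\in S}(x-x_j)$ vanishes at all nodes in $S$, which gives $v_t^\top z=\sum_{j\in S}x_j$.

Thus $\min\ell=0$ if and only if the formula is satisfiable. A nonzero value of $\ell$ is a positive rational of polynomial size, and is therefore $\Omega_*(1)$.

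In all four cases, the data and the parameters $\delta,\epsilon$ have polynomial size. Lemma 1 then produces the rational instance in polynomial time. This completes the proof of Theorem 1. ∎

### 4.4 The corollaries

*Proof of Corollary 1.* The upper bound follows from Theorem 1(a). For the lower bound, let $k:=d(r-d)$. Given a formula of size $m$, extend the spectrum by zeros to length $n:=2(k+r)2^{\lceil m/(ck)\rceil}$. Then $\kappa=k$ and $m\le c\Phi(k)$.

Constructing the instance and evaluating a support take time $O(n^a)$ for an absolute constant $a$. An algorithm with running time $O(L^{\gamma k})$ would thus decide the formula in time

$$O(n^{a+a\gamma k})=O\big(2^{(a/c)(1/k+\gamma)m}\big).$$

For small $\gamma$ and large $k$, this contradicts ETH. ∎

*Proof of Corollary 2.* Statement 1 follows from Section 4.1. For $d=1$ we have $\kappa\ge\rho_n-1$. Given a formula of size $m$, apply Theorem 1(b) with the least $n$ such that $c\Phi(\kappa)\ge m$. In statement 2, $\Phi(\kappa)/\log n\to\infty$, so $n=2^{o(m)}$. In statement 3, $n=m^{O(1)}$. In statement 4, $n=O(m)$. Each statement follows. ∎

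## 5 Proof of Theorem 2

Part (a) was proved in Section 4.1, since $k\le\rho^2$ there. For part (b), we first dispose of three cases.

- If $\rho=1$, the formula has size $O(\log n)$, and we decide it directly.
- If $2\le r\le\bar r$, then $\bar r\ge n/2$. Apply Theorem 1(b) with $d=\lfloor r/2\rfloor$. Since $d(r-d)\ge r^2/5$, we have $\Phi(\kappa)\ge\Phi(\rho^2)/5$.
- If $n/32\le\bar r<r$, apply it with $d=1$. Then $\kappa=\bar r$ and $\Phi(\kappa)\ge\Phi(\rho^2)/32$.

We are left with $2\le\rho=\bar r<n/32$. Let $\Delta$ be the diagonal matrix of the $\rho$ positive numbers $\lambda_1-\lambda_i$. After scaling the spectrum, we assume $\Delta\succeq2I$. We will construct $B\in\mathbb R^{n\times\rho}$ with $B^\top B=\Delta$. Then $K:=\lambda_1I-BB^\top$ has spectrum $\lambda$.

Apply Proposition 1(i) with $d_1=\lfloor\rho/2\rfloor$ and $d_2=\lceil\rho/2\rceil$, so that $d_1d_2\ge\rho^2/5$. Rescale $u_j$ and $h_j$ inversely so that $\|h_j\|=1$. Add $\nu$ items with $u_j=0$, $h_j=h_1$ and $w_j=0$. The matrix $B$ has three kinds of rows.

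- There are $n_1:=n-2\nu-\rho$ *anchors* $(y_l^\top,0)$. The $y_l^\top$ are the rows of the $n_1\times d_1$ Vandermonde matrix with nodes $1,\dots,n_1$, after its columns are orthonormalized. Thus $\sum_ly_ly_l^\top=I$, and any $d_1$ of the $y_l$ have a determinant of absolute value $\Omega_*(1)$.
- There are $2\nu$ *items* $\delta\big(u_j^\top,\sqrt{1-\delta^2w_j}\,h_j^\top\big)$.
- There are $\rho$ *fillers*, the rows of $U(\Delta-\Gamma)^{1/2}$. Here $\Gamma$ is the sum of $b^\top b$ over the anchors and items $b$, and $U$ is an orthogonal matrix with last column $\rho^{-1/2}\mathbf1$.

Since $\Gamma=I_{d_1}\oplus0+O_*(\delta^2)$, the square root exists and $B^\top B=\Delta$. The last entry of every filler is $\sqrt{\Delta_{\rho\rho}/\rho}+O_*(\delta)$.

Set $s:=n_1+\nu$ and $d:=s-d_1$. For $|S|=s$ we have

$$f_d(K[S])=d\lambda_1-E(S),\qquad E(S):=\operatorname{trace}(B_S^\top B_S)-f_{d_1}(B_S^\top B_S).$$

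**Claim 4.** *We have $\min_{|S|=s}E(S)=\delta^2\nu-\delta^4\max_Tg(T)+O_*(\delta^6)$.*

*Proof of claim.* A support omits $\nu+\rho\le n/16$ rows, so it contains at least $d_1$ anchors. Suppose that it also contains a filler. Restrict this filler and $d_1$ anchors to the first $d_1$ columns and the last column. The resulting block-triangular matrix has least singular value $\Omega_*(1)$. Hence $E(S)=\Omega_*(1)$, independently of $\delta$.

Now suppose that $S$ contains no filler, and let $T$ be its set of items. Then $|T|\ge\nu$, with equality exactly when $S$ contains all anchors. Let $V:=\sum y_ly_l^\top$, over the anchors in $S$, and $C:=\sum_{j\in T}u_jh_j^\top$. Then $V^{-1}=O_*(1)$ and

$$B_S^\top B_S=\begin{pmatrix}V+O_*(\delta^2)&\delta^2C+O_*(\delta^4)\\ \delta^2C^\top+O_*(\delta^4)&\delta^2\sum_{j\in T}(1-\delta^2w_j)h_jh_j^\top\end{pmatrix}.$$

Apply Lemma 2 with $d_1$ in place of $d$ and $\epsilon=\delta^2$. Here $Z=C^\top V^{-1}+O_*(\delta^2)$, so

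$$E(S)=\delta^2|T|-\delta^4\Big(\operatorname{trace}(C^\top V^{-1}C)+\sum_{j\in T}w_j\Big)+O_*(\delta^6).$$

For small $\delta$, a minimizer therefore has no filler and has $|T|=\nu$. For every such support, $V=I$ and the expression in parentheses is $g(T)$. ⋄

By Claim 4, the instance $(K,d,s)$ encodes the formula with a gap of at least $\delta^4/2$. Lemma 1 makes it rational in polynomial time, without changing its spectrum. This completes the proof of Theorem 2. ∎

## References

1. Asteris, M., Papailiopoulos, D., Karystinos, G.: The sparse principal component of a constant-rank matrix. IEEE Transactions on Information Theory 60, 2281–2290 (2014)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Bhatia, R.: Matrix Analysis. Springer (1997)
4. Chan, S., Papailiopoulos, D., Rubinstein, A.: On the worst-case approximability of sparse PCA. arXiv:1507.05950 (2015)
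5. Das, A., Froese, V., Grillo, M., Gupta, D., Hertrich, C., Logarajah, T.J., Loho, G., More, M., Stargalla, M.: Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865 (2026)
6. Del Pia, A.: Sparse PCA on fixed-rank matrices. arXiv:2201.02487 (2022)
7. Del Pia, A., Zhou, D.: Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810 (2026)
8. Dewasurendra, P., Jayawardhana, S.: Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150 (2026)
9. Fomin, F., Golovach, P., Panolan, F., Simonov, K.: Refined complexity of PCA with outliers. arXiv:1905.04124 (2019)
10. Golub, G., Van Loan, C.: Matrix Computations, 4th edn. Johns Hopkins University Press (2013)
11. Han, S., Li, L., Li, Y.: A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427 (2026)
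12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530 (2001)
13. Khachiyan, L.: On the complexity of approximating extremal determinants in matrices. Journal of Complexity 11, 138–153 (1995)
14. Magdon-Ismail, M.: NP-hardness and inapproximability of sparse PCA. Information Processing Letters 126, 35–38 (2017)
15. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proceedings of SODA (2010)
16. Tovey, C.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics 8, 85–89 (1984)
17. Vardy, A.: The intractability of computing the minimum distance of a code. IEEE Transactions on Information Theory 43, 1757–1766 (1997)
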